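# Asynchrony begets Acceleration, When Shards Go Stale Independently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitliagkas, Zhang, Hadjis and Ré showed that the *expected* iterate of asynchronous SGD follows a momentum recursion. We ask whether staleness can give the iterate itself the main benefit of momentum, acceleration. It can, provided different shards of the parameter vector go stale independently. Let $\kappa$ be the condition number and $\nu$ the ratio of per-shard to global smoothness. With a constant step size and no momentum term, the best staleness distribution needs $\Theta(\sqrt\kappa+\kappa\sqrt\nu)$ steps per constant-factor reduction of the loss on smooth convex objectives with quadratic growth. Delay-free gradient descent needs $\Theta(\kappa)$. For $\nu\le1/\kappa$, random delays alone therefore attain Nesterov's optimal rate. The geometric distribution produced by exponential workers needs $\Theta(\sqrt\kappa+\kappa\nu^{1/3})$ steps on quadratics, and cannot accelerate on the full class. A queue that gives its newest entry double weight is optimal on both.

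## I. Introduction

Large models are often trained by stochastic gradient descent (SGD) with stale gradients. Mitliagkas et al. [1] observed that $M$ asynchronous workers with exponential work times make the expected update equal to that of the heavy-ball method [2] with momentum $1-1/M$. They used this to explain why explicit momentum should be lowered as workers are added.

Momentum is valued because it can cut the number of steps from order $\kappa$ to order $\sqrt\kappa$. Yet convergence theory treats staleness as a cost. Delayed gradient descent needs order $\tau\kappa$ steps at delay $\tau$ [3], [4], and $M\kappa$ steps suffice for $M$ workers with delay-adaptive step sizes [5]. The largest stable step size shrinks with the delay [6]. Asynchronous block-coordinate methods can asymptotically match their synchronous iteration count [7]. With carefully designed explicit momentum, a fixed delay allows order $\tau\sqrt\kappa$ steps [8], which is optimal for that model [3].

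The work closest to our question approximates asynchronous SGD by a Langevin equation for small steps [9], or reshapes the implicit momentum with staleness-dependent step sizes [10]. A small fixed delay can speed up some linear systems by a bounded factor [11]. Acceleration without momentum is known through varying step sizes, which give $\kappa^{0.79}$ in general and $\sqrt\kappa$ on separable functions [12]. To our knowledge, no earlier work obtains the accelerated rate from random delays at a constant step size.

We start from a feature of the identity in [1]: it depends only on the *marginal* distribution of staleness. It is unchanged if each shard of the model receives its part of a gradient after its own independent delay. The fluctuations around the mean, however, then partly cancel. Our contributions are as follows.

- We prove that independent staleness accelerates plain SGD on smooth convex objectives. Up to an explicit limit, the number of steps *decreases* in inverse proportion to the mean staleness.
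- We prove a matching lower bound over all staleness distributions and constant step sizes.
- We determine the best rate of the geometric distribution of [1], both on quadratics and in general.
- We show that the upper bounds also hold in a queuing model, where no piece of a gradient is dropped or reused.

## II. Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$. The coordinates are partitioned into $S$ *shards*, and $P_s$ is the projection onto shard $s$. Fix $\mu,L>0$ with $\kappa=L/\mu\ge2$, and $\nu\in(0,1]$.

The class $\mathcal F_\nu$ consists of the convex functions, in any dimension and with any partition, that have an $L$-Lipschitz gradient, a nonempty set $W_*$ of minimizers, and satisfy

$$f(w)-f_*\ge\tfrac\mu2\operatorname{dist}(w,W_*)^2,\tag{1}$$

$$f(w+P_sh)\le f(w)+\langle\nabla f(w),P_sh\rangle+\tfrac{\nu L}2\|P_sh\|^2\tag{2}$$

for all $w,h,s$. Strong convexity implies (1). We write $\mathcal Q_\nu$ for the quadratics in $\mathcal F_\nu$. The constants $c,C$, and those hidden in $O,\Omega,\Theta$, are absolute.

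Small $\nu$ is typical of overparameterized models. For $\frac12\|Aw-b\|^2$ with $N$ rows, $d$ columns of equal norm and one coordinate per shard, one can take $\nu=\min\{1,N/d\}$.

Small $\nu$ does not help ordinary first-order methods. If $F$ is any $L$-smooth, $\mu$-strongly convex function, its *lift*

$$f(w^1,\dots,w^S)=F\Big(S^{-1/2}\sum_sw^s\Big)\tag{3}$$

lies in $\mathcal F_{1/S}$, and gradient descent on $f$ is gradient descent on $F$. The $\Omega(\sqrt\kappa)$ lower bound for first-order methods [13] also carries over.

*1) Asynchrony.* Step $t$ produces one stochastic gradient $G_t$. Given the past, it has mean $g_t=\nabla f(w_t)$ and variance at most $\sigma^2$. Each shard applies its piece of a possibly stale gradient:

$$w_{t+1}=w_t-\alpha u_t,\qquad u_t=\sum_{s=1}^SP_sG_{t-\tau_t^s}.\tag{4}$$

For $t<0$ we set $G_t=g_{-1}=\nabla f(w_{-1})$, where $w_{-1}$ is arbitrary. This covers a start with every worker at $w_0$, and an *empty start* with $g_{-1}=0$. Put $\Delta=\max\{f(w_0),f(w_{-1})\}-f_*$.

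*2) Statistical efficiency.* Let $\sigma=0$. The *decay time* $T$ on a class is the infimum of those $T'>0$ for which some $K<\infty$ satisfies

$$\mathbb Ef(w_t)-f_*\le Ke^{-t/T'}\Delta$$

for every $f$ in the class, every start and every $t$. In our tuned upper bounds $K$ is polynomial in $\kappa$.

## III. Asynchrony begets acceleration

All proofs are in the Appendix.

**Assumption 1 (Shards go stale independently).** The $\tau_t^s$ are independent over $t$ and $s$, independent of the sampling of data, and have a common distribution $q=(q_l)_{l\ge0}$.

For $S=1$ this is the staleness model of [1]. The *geometric* distribution for $M$ workers is $q_l=\frac1M(1-\frac1M)^l$.

**Theorem 2 (Optimal decay times).** *Under Assumption 1, the infimum of the decay time over $\alpha>0$ and over the indicated distributions is as follows.*

| Staleness | On $\mathcal Q_\nu$ | On $\mathcal F_\nu$ |
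|---|---|---|
| None | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Geometric, any $M\ge1$ | $\Theta(\sqrt\kappa+\kappa\nu^{1/3})$ | $\Theta(\kappa)$ |
| Any distribution | $\Theta(\sqrt\kappa+\kappa\nu^{1/2})$ | $\Theta(\sqrt\kappa+\kappa\nu^{1/2})$ |

The upper bounds use the family

$$q_0=p,\qquad q_l=(1-p)\theta\beta^{l-1}\ \ (l\ge1),\qquad\beta=1-\theta.\tag{5}$$

The geometric distribution is the case $p=\theta=1/M$.

### A. Queuing Model

The family (5) arises from a simple queue. Each shard holds $M-1$ waiting pieces, initially copies of $P_sg_{-1}$. At step $t$ the piece $P_sG_t$ arrives, and the shard applies and removes one of its $M$ pieces. It picks the new piece with probability $p$ and each waiting piece with probability $\theta$, where $p+(M-1)\theta=1$. Shards choose independently.

With one shard and $p=\theta$, this is the system of $M$ exponential workers in [1], since the next worker to finish is uniformly distributed. The queue does not satisfy Assumption 1, because its delays are dependent over time. **The next three theorems hold in both models.** We set $\rho=0$ under Assumption 1 and $\rho=1$ for the queue.

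**Theorem 3 (Momentum along the path).** *Let $\nabla f$ be Lipschitz and let the staleness be given by (5). For $t\ge1$,*

$$\begin{aligned}w_{t+1}-w_t={}&\beta(w_t-w_{t-1})-\alpha\theta G_t-\alpha(p-\theta)(G_t-G_{t-1})\\&-\alpha\big(\xi_t-(\beta+\rho\theta)\xi_{t-1}\big),\end{aligned}\tag{6}$$

*where, given the past and $G_t$, the pieces $P_s\xi_t$ are independent and have mean zero.*

For $p=\theta$, the first line of (6) is the heavy-ball method, and taking expectations recovers the identity of [1]. For $p=\theta(2-\theta)$ it is Nesterov's method. This matches the known description of that method as a mixture of the current gradient and an exponential average [14].

The second line of (6) is the price of randomness. Independence across shards means that it is paid at curvature $\nu L$ instead of $L$.

### B. Geometric Staleness

**Theorem 4 (Acceleration on quadratics).** *Let $p=\theta=1/M$ and*

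$$\alpha L\le\min\Big\{M,\ \frac1{600\sqrt{\nu M}}\Big\}.$$

*Then the decay time on $\mathcal Q_\nu$ is at most $4M+2/(\alpha\mu)$.*

For small $\nu$, the admissible step size thus *grows* linearly with the number of workers.

### C. Favoring the Newest Gradient

A little extra probability at staleness zero improves the dependence on $\nu$ and removes the restriction to quadratics.

**Theorem 5 (Acceleration on convex objectives).** *Let $f\in\mathcal F_\nu$, $0<2\theta\le p\le1/4$, and*

$$\alpha L\le\frac1{40}\min\Big\{\frac1p,\ \frac p\nu\Big\}.$$

*Put $r=\frac18\min\{\theta,\alpha\mu\}$ and $K=\theta^{-2}+\theta/(\alpha\mu)$. Then*

$$\mathbb Ef(w_t)-f_*\le CK(1-r)^t\Delta+4\alpha p\sigma^2/r.$$

*If $\bar w_t$ is the average of $w_0,\dots,w_{t-1}$ in which $w_k$ has weight proportional to $(1-r)^{-k}$, then*

$$\mathbb Ef(\bar w_t)-f_*\le CK\theta^{-1}(1-r)^t\Delta+16\alpha p\sigma^2/\theta.$$

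Take $\theta=1/(M+1)$ and $p=2\theta$, with $M\ge7$. In the queue, the newest piece is then twice as likely to be picked as any other. The mean staleness is $M-1$, just as for the geometric distribution. At the largest admissible step size,

$$T=O\Big(M+\frac\kappa M+\nu\kappa M\Big).\tag{7}$$

The number of steps relative to synchronous training is therefore $O(1/M)$, up to $M$ of order $\min\{\sqrt\kappa,\nu^{-1/2}\}$.

With gradient noise, choose $M$ of that order and also require $\alpha\le\epsilon/(64\sigma^2)$. Then $\bar w_t$ has expected error at most $\epsilon$ after

$$\tilde O\Big(\sqrt\kappa+\kappa\sqrt\nu+\frac{\sigma^2}{\mu\epsilon}\Big)$$

steps. For $\nu\le1/\kappa$ this is, up to logarithms, the optimal rate of accelerated SGD [15].

On the lift (3), the update (4) averages $S$ independently stale gradients of $F$. This is an idealized form of the batched asynchronous schemes studied in [16]. It has decay time $O(\sqrt\kappa+\kappa/\sqrt S)$ for *every* smooth strongly convex $F$.

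## IV. The limits of asynchrony

No other distribution improves on the tuned bound (7) by more than a constant factor.

**Theorem 6 (All staleness distributions).** *Under Assumption 1, for every $q$ and $\alpha>0$, the decay time on $\mathcal Q_\nu$ satisfies*

$$T\ge c\big(\sqrt\kappa+\kappa\sqrt\nu\big).$$

*If $\nu\ge2/\kappa$, this holds even on the $\mu$-strongly convex members of $\mathcal Q_\nu$.*

The same proof with one shard gives $T=\Omega(\kappa)$ for every $q$. So the implicit momentum in the original model of [1] never accelerates in this sense, and independence across shards is what makes the difference.

**Theorem 7 (Geometric staleness).** *Under Assumption 1 with the geometric distribution, for every $M\ge1$ and $\alpha>0$:*

1. *the decay time on $\mathcal Q_\nu$ is at least $c\,(M+\kappa/M+\kappa\sqrt{\nu M})$;*
2. *the decay time on $\mathcal F_\nu$ is at least $c\kappa$.*

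The first part shows that Theorem 4 is tight for each $M$. The second holds because, with many shards, the iterates inherit the cycles of the heavy-ball method found by Goujaud, Taylor and Dieuleveut [17].

## V. Discussion and Future Work

Two systems can have the same staleness distribution and the same expected update, while one accelerates and the other diverges. The joint distribution of delays across shards is therefore worth measuring along with the marginal one. Our results are theoretical, and they leave several directions open.

- **Hardware efficiency.** We count successive gradient evaluations, and every shard writes once per step. We make no claim about wall-clock time. Randomized coordinate descent can also exploit small $\nu$, using less arithmetic but more successive evaluations.
- **Correlated shards.** Real delays lie between the fully shared and fully independent cases. It would be useful to identify an effective $\nu$ for them.
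- **Other delay processes.** Our lower bounds use Assumption 1. They do not cover the queue, or delays that are coordinated over time.

## References

[1] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774.

[2] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

[3] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. arXiv:1806.10188.

[4] S. U. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.

[5] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638.

[6] N. Giladi, M. Shpigel Nacson, E. Hoffer, D. Soudry. At stability's edge. arXiv:1909.12340.

[7] R. Hannah, W. Yin. More iterations per second, same quality. arXiv:1708.05136.

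[8] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444.

[9] J. An, J. Lu, L. Ying. Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244.

[10] K. Bäckström, M. Papatriantafilou, P. Tsigas. MindTheStep-AsyncPSGD. arXiv:1911.03444.

[11] H. Moradian, S. S. Kia. On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems. *IEEE Trans. Automat. Control*, 2020.

[12] J. M. Altschuler, P. A. Parrilo. Acceleration by stepsize hedging I, arXiv:2309.07879; Acceleration by random stepsizes, arXiv:2412.05790.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.

[15] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.

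[16] S. Dutta, J. Wang, G. Joshi. Slow and stale gradients can win the race. arXiv:2003.10579.

[17] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[18] J. C. Willems, G. L. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automat. Control*, 1971.

[19] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[20] P. Richtárik, M. Takáč. Parallel coordinate descent methods for big data optimization. *Math. Program.*, 2016.

[21] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

## Appendix: Proofs

Since $\nabla f$ is Lipschitz, all iterates have finite second moments. For $f\in\mathcal F_\nu$ we use $\|\nabla f(w)\|^2\le2L(f(w)-f_*)$ without comment.

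### A. Proof of Theorem 3

Under Assumption 1, define

$$m_t=(1-p)\sum_{l\ge1}\beta^{l-1}G_{t-l},\qquad n_t=(1-p)\sum_{l\ge1}\beta^{l-1}\|G_{t-l}\|^2.$$

In the queue, let $m_t$ be the sum of all pieces waiting before step $t$, and $n_t$ the sum of their squared norms. There, $m_{t+1}=m_t+G_t-u_t$ and $n_{t+1}=n_t+\|G_t\|^2-\|u_t\|^2$.

Let $\mathbb E'_t$ denote expectation given the past and $G_t$. In both models,

$$\mathbb E'_tu_t=pG_t+\theta m_t,\qquad\mathbb E'_t\|u_t\|^2=p\|G_t\|^2+\theta n_t.$$

Set $\xi_t=u_t-\mathbb E'_tu_t$. Its pieces are conditionally independent with mean zero, and

$$u_t=pG_t+\theta m_t+\xi_t,\qquad m_{t+1}=\beta m_t+(1-p)G_t-\rho\xi_t,\tag{8}$$

$$\mathbb E'_t\|\xi_t\|^2\le p\|G_t\|^2+\theta n_t,\qquad\mathbb E'_tn_{t+1}=\beta n_t+(1-p)\|G_t\|^2.\tag{9}$$

The initial values are $m_0=\frac{1-p}\theta g_{-1}$ and $n_0=\frac{1-p}\theta\|g_{-1}\|^2$. By (8),

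$$u_t-\beta u_{t-1}=pG_t-(p-\theta)G_{t-1}+\xi_t-(\beta+\rho\theta)\xi_{t-1}.$$

Multiplying by $-\alpha$ gives (6). ∎

### B. Proof of Theorem 4

We use a mean-square small-gain argument, in the spirit of [18]. Let $H$ be the Hessian. By (1), its nonzero eigenvalues lie in $[\mu,L]$, and every $g_t$ lies in its range. For such an eigenvalue $\lambda$, put $a=\alpha\lambda\le M$ and

$$\chi_a(x)=1-(1+\beta-a\theta)x+\beta x^2=(1-r_1x)(1-r_2x).$$

By (6) and the first step of (4),

$$g_t=\mathbb Eg_t-\alpha H\sum_{k<t}h^\rho_{t-1-k}(\alpha H)\,\xi_k,\qquad\sum_th_t^\rho(a)x^t=\frac{1-(\beta+\rho\theta)x}{\chi_a(x)}.\tag{10}$$

On this eigenspace, $\mathbb Eg_t$ has generating function $\big((1-\beta x)g_0-a\beta xg_{-1}\big)/\chi_a(x)$.

*Roots.* Put $\gamma=\min\{\theta/2,\alpha\mu\}$. We claim $|r_i|\le1-\gamma$. Nonreal roots have modulus $\sqrt\beta\le1-\theta/2$. Real roots satisfy $0\le r_2\le r_1<1$, because their sum is nonnegative, their product is $\beta\in[0,1)$, and $(1-r_1)(1-r_2)=a\theta>0$. Then $r_2\ge\beta$, so $1-r_1=a\theta/(1-r_2)\ge a\ge\gamma$.

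*Weighted norms.* Write $\int$ for the average over $|x|=1$. Whenever $|r_1|,|r_2|<1$, the standard variance formulas for a second-order autoregression give

$$\int\frac1{|\chi_a|^2}=\frac{1+\beta}{a\theta^2(2+2\beta-a\theta)},\qquad\int\frac{|1-x|^2}{|\chi_a|^2}=\frac2{\theta(2+2\beta-a\theta)}.\tag{11}$$

Since $|1-\beta x|^2=\theta^2+\beta|1-x|^2$ and $a\theta\le1$, it follows that $\sum_th_t^0(a)^2\le1/a+M$.

Let $R=1+\gamma/2\le1+\theta/4$. On $|x|=1$ we have

$$|1-r_iRx|\ge\tfrac12|1-r_ix|\ge\tfrac\gamma2,\qquad|1-(\beta+\rho\theta)Rx|\le|1-\beta x|+\tfrac54\theta\le\tfrac94|1-\beta x|.$$

Parseval's identity now gives

$$a^2\sum_tR^{2t}h_t^\rho(a)^2\le81(Ma^2+a)\le81(M\alpha L+1)\,\alpha\lambda,\tag{12}$$

and also

$$A^0:=\sum_tR^{2t}\|\mathbb Eg_t\|^2\le CM^2\gamma^{-4}L\Delta.$$

*Closing the loop.* The $\xi_k$ are martingale differences with conditionally independent pieces. By (2),

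$$\mathbb E\,\xi_k^\top H\xi_k=\sum_s\mathbb E\,\xi_k^\top P_sHP_s\xi_k\le\nu L\,\mathbb E\|\xi_k\|^2.$$

Let $A_t=\sum_{k\le t}R^{2k}\mathbb E\|g_k\|^2$. From (10) and (12),

$$A_t\le A^0+81R^2\nu\big(M(\alpha L)^2+\alpha L\big)\sum_{k\le t}R^{2k}\mathbb E\|\xi_k\|^2.$$

By (9),

$$\mathbb E\|\xi_k\|^2\le\theta\sum_{l\le k}\beta^l\,\mathbb E\|g_{k-l}\|^2+\beta^{k+1}\|g_{-1}\|^2.$$

Since $\beta R^2\le1-7\theta/16$, this yields

$$\sum_{k\le t}R^{2k}\mathbb E\|\xi_k\|^2\le\tfrac{16}7\big(A_t+M\|g_{-1}\|^2\big).$$

Using $R^2\le25/16$ and the bound on $\alpha$, the resulting coefficient of $A_t+M\|g_{-1}\|^2$ is at most $290(600^{-2}+600^{-1})<1/2$. Hence $A_t\le2A^0+M\|g_{-1}\|^2$ for every $t$.

Finally, $f(w_t)-f_*\le\|g_t\|^2/(2\mu)$, so

$$\mathbb Ef(w_t)-f_*\le C\kappa M^2\gamma^{-4}R^{-2t}\Delta.$$

Thus $T\le1/(2\log R)\le2/\gamma\le4M+2/(\alpha\mu)$. ∎

### C. Proof of Theorem 5

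The proof combines a potential of Nesterov's type [13] with the virtual iterate of [19], [4].

If $\xi$ has independent mean-zero pieces, adding them one at a time and applying (2) gives

$$\mathbb Ef(y+\xi)\le f(y)+\tfrac{\nu L}2\,\mathbb E\|\xi\|^2\tag{13}$$

for every fixed $y$. Bounds of this kind underlie parallel coordinate descent [20].

*Two auxiliary sequences.* Put $b=\theta/\beta$ and $\eta=(p-\theta)/\beta$. The hypotheses give

$$b\le\tfrac17,\qquad b\le\eta,\qquad\tfrac p2\le\eta\le p,\qquad\beta(1-p)\ge\tfrac{21}{32}.$$

Define $x_t=w_t+\alpha bm_t$ and $z_t=w_t-\alpha m_t$. By (8),

$$x_{t+1}=w_t-\alpha\eta G_t-\alpha(1+\rho b)\xi_t,\qquad z_{t+1}=z_t-\alpha G_t-\alpha(1-\rho)\xi_t.$$

Write

$$\delta_t=f(w_t)-f_*,\qquad X_t=f(x_t)-f_*,\qquad D_t=\operatorname{dist}(z_t,W_*)^2.$$

Let $\mathbb E_t$ condition on the past, before $G_t$ is drawn. Put $\Gamma=\mathbb E_t\|G_t\|^2\le\|g_t\|^2+\sigma^2$ and $\Xi=\mathbb E_t\|\xi_t\|^2\le p\Gamma+\theta n_t$. Then

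$$\begin{aligned}
\mathbb E_tX_{t+1}&\le\delta_t-\alpha\eta\|g_t\|^2+\tfrac12L\alpha^2\eta^2\Gamma+\tfrac12\nu L\alpha^2(1+b)^2\Xi,\\
\mathbb E_t\|m_{t+1}\|^2&=\beta^2\|m_t\|^2+2\beta(1-p)\langle g_t,m_t\rangle+(1-p)^2\Gamma+\rho\,\Xi,\\
\mathbb E_tD_{t+1}&\le D_t-2\alpha\delta_t+2\alpha^2\langle g_t,m_t\rangle+\alpha^2\Gamma+(1-\rho)\alpha^2\Xi,\\
\mathbb E_tn_{t+1}&=\beta n_t+(1-p)\Gamma.
\end{aligned}$$

The first line uses (13) and then $L$-smoothness. The third compares $z_{t+1}$ with the minimizer $w_*$ nearest to $z_t$, and uses $\langle g_t,w_t-w_*\rangle\ge\delta_t$.

*The potential.* Let

$$V_t=c_1X_t+c_2\|m_t\|^2+\frac b{4\alpha}D_t+c_3n_t,$$

where

$$c_1=1+\frac b4,\qquad c_2=\frac{\alpha b}{4\beta(1-p)},\qquad c_3=\frac87\Big(c_2+\frac{c_1\nu L\alpha^2(1+b)^2}2\Big).$$

Note that $\alpha b/4\le c_2\le8\alpha b/21$. We add the four lines with these weights and collect terms.

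- The terms in $\delta_t$ and $\langle g_t,m_t\rangle$ sum to $\delta_t+\alpha b\langle g_t,m_t\rangle-\frac b4\delta_t$. By convexity this is at most $X_t-\frac b4\delta_t$.
- The coefficient of $\Xi$ is at most $\frac78c_3$. Together with the fourth line, it contributes at most $(1-\theta/8)c_3n_t+c_3\Gamma$.
- Since $\alpha L\eta\le1/40$ and $\nu\alpha L\le\eta/20$, the total coefficient of $\Gamma$ is at most
$$\frac{c_1L\alpha^2\eta^2}2+\frac{\alpha b}4+\frac{\alpha b}4+c_3\le c_1\alpha\eta\Big(\frac1{80}+\frac12+\frac{64}{147}+\frac3{80}\Big)\le c_1\alpha\eta.$$
So the terms in $\Gamma$ and $\|g_t\|^2$ sum to at most $c_1\alpha\eta\sigma^2\le2\alpha p\sigma^2$.

Therefore

$$\mathbb E_tV_{t+1}\le X_t+c_2\beta^2\|m_t\|^2+\frac b{4\alpha}D_t+\Big(1-\frac\theta8\Big)c_3n_t-\frac b4\delta_t+2\alpha p\sigma^2.$$

*Contraction.* By (1), $D_t\le4\delta_t/\mu+2\alpha^2\|m_t\|^2$, and so

$$r\frac b{4\alpha}D_t\le\frac b8\delta_t+2rc_2\|m_t\|^2.$$

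Also $\beta^2+2r\le1-r$ and $1/c_1\le1-\theta/4\le1-r$. Hence

$$\mathbb E_tV_{t+1}\le(1-r)V_t-\frac b8\delta_t+2\alpha p\sigma^2.\tag{14}$$

*Conclusion.* Smoothness gives $f(y+h)-f_*\le2(f(y)-f_*)+L\|h\|^2$. Applied between $x_t$ and $w_t$, it yields

$$\delta_t\le2X_t+L\alpha^2b^2\|m_t\|^2\le2V_t,\qquad X_0\le2\Delta+L\alpha^2\|g_{-1}\|^2.$$

We also have $\alpha L\le1/\theta$, $c_3\le2\alpha p$, $\|m_0\|^2\le2L\Delta/\theta^2$ and $n_0\le2L\Delta/\theta$. Together with the bound on $D_0$, these give $V_0\le CK\Delta$. Iterating (14) proves the first claim.

For the second claim, multiply (14) at time $k$ by $(1-r)^{-k-1}$, take expectations and sum over $k<t$. The potentials telescope, and the weights sum to at least $(1-r)^{-t}$. Convexity and $b\ge\theta$ finish the proof. ∎

### D. Proof of Theorem 6

Take $S=\lceil2/\nu\rceil\le3/\nu$ shards of one coordinate each. Let $v=S^{-1/2}(1,\dots,1)^\top$ and $f(w)=\frac12w^\top Hw$, where

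$$H=\lambda vv^\top+\lambda_0(I-vv^\top),\qquad\lambda\in[\mu,L].$$

We use $\lambda_0=0$ in general, and $\lambda_0=\mu$ for the strongly convex claim. In either case the diagonal entries are at most $L/S+\lambda_0\le\nu L$, so $f\in\mathcal Q_\nu$. Use the empty start with $w_0=v$.

Define polynomials by $h_t=0$ for $t<0$, $h_0=1$, and

$$h_{t+1}(a)=h_t(a)-a\,(q*h(a))_t\qquad(t\ge0),$$

where $*$ denotes convolution. Then $\mathbb E\langle v,w_t\rangle=h_t(\alpha\lambda)$. We may assume $T<\infty$. For any $T'>T$, Jensen's inequality gives

$$|h_t(a)|\le\sqrt K\,e^{-t/(2T')}\qquad\text{for all }a\in[\alpha\mu,\alpha L].\tag{15}$$

*Step 1: $T\ge c\sqrt\kappa$.* The polynomial $h_t$ has degree at most $t$ and $h_t(0)=1$. By the Chebyshev bound, its maximum modulus on $[\alpha\mu,\alpha L]$ is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^t$. Comparing with (15) gives $T\ge(\sqrt\kappa-1)/4$.

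*Step 2: $T\ge c/(\alpha\mu)$.* By induction, $|h_t(a)|\le(1+|a|)^t$ for complex $a$. Consider the disc $|a|<3\alpha\mu$, slit along $[\alpha\mu,2\alpha\mu]$. The harmonic measure of the slit seen from $0$ is an absolute constant $\omega_0>0$. Since $\log|h_t|$ is subharmonic,

$$0=\log|h_t(0)|\le\omega_0\Big(\frac{\log K}2-\frac t{2T'}\Big)+3\alpha\mu t.$$

Letting $t\to\infty$ gives $T\ge\omega_0/(6\alpha\mu)$.

*Step 3: $\alpha L\le4\sqrt S$.* Take $\lambda=L$, $a=\alpha L$ and $h=(h_t(a))_t$, which lies in $\ell^2$ by (15). Put

$$y_t=\langle v,g_t\rangle,\qquad\xi_t=u_t-(q*g)_t,\qquad e_t=\langle v,\xi_t\rangle.$$

Then $y_{t+1}=y_t-a(q*y)_t-ae_t$, so

$$y_t=h_ty_0-a\sum_{k<t}h_{t-1-k}e_k.\tag{16}$$

The coordinates of $\xi_t$ are conditionally independent with mean zero. Hence

$$S\,\mathbb Ee_t^2=\mathbb E\|\xi_t\|^2=\mathbb E\sum_lq_l\|g_{t-l}-(q*g)_t\|^2\ge\mathbb E\big[(q*y^2)_t-(q*y)_t^2\big].$$

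Because $T<\infty$, the sum $\sum_t\mathbb E\|g_t\|^2$ is finite, and so is $N=\sum_t\mathbb Ee_t^2$. Sum the last display over $t$, and use (16) with the orthogonality of the $e_k$. This gives

$$SN\ge J\,(y_0^2+a^2N),\qquad J:=\|h\|_2^2-\|q*h\|_2^2\ge0.$$

As $y_0\ne0$, we conclude that

$$a^2J<S.\tag{17}$$

Suppose first that $\max_lq_l\le3/4$. The difference of two distinct shifts of $h$ has first nonzero entry $\pm1$. Therefore

$$J=\sum_{i<j}q_iq_j\|h_{\cdot-i}-h_{\cdot-j}\|_2^2\ge\frac{1-\sum_lq_l^2}2\ge\frac18,$$

and (17) gives $a<\sqrt{8S}$.

Otherwise some $q_l>3/4$, and the triangle inequality gives $\|q*h\|_2\ge\frac12\|h\|_2$. The recursion for $h$ gives $a\|q*h\|_2\le2\|h\|_2$, so $a\le4$.

Steps 2 and 3 yield $T\ge c\kappa/\sqrt S\ge c\kappa\sqrt{\nu/3}$. Together with Step 1, this proves the theorem. ∎

### E. Proof of Theorem 7

Put $a=\alpha L$. In each part we may assume $T<\infty$.

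*Part 1.* In the setting of the previous proof,

$$\sum_th_tx^t=\frac{1-\beta x}{\chi_a(x)},\qquad\sum_t(q*h)_tx^t=\frac\theta{\chi_a(x)}.$$

There is no cancellation in the first fraction, since $\chi_a(1/\beta)=a\theta/\beta\ne0$ when $\beta>0$. By (15), $|r_1|,|r_2|\le e^{-1/(2T)}$. This has two consequences. From $r_1r_2=\beta$ we get $T\ge M-1$. From $\chi_a(-1)>0$ we get

$$a<4M-2.\tag{18}$$

Next, (11) gives

$$J=\frac{2\beta}{\theta(2+2\beta-a\theta)}\ge\frac{M-1}2.$$

Thus $a\le2\sqrt{S/M}$, by (17) if $M\ge2$ and by (18) if $M=1$. Step 2 of the previous proof gives $T\ge c\kappa/a$. Combining these bounds proves Part 1.

*Part 2.* Since $\mathcal Q_\nu\subset\mathcal F_\nu$, the bounds (18), $T\ge c\kappa/a$ and $T\ge c\sqrt\kappa$ still hold. They prove the claim if $a<64$ or $\kappa<64$. We show that $a\ge64$ and $\kappa\ge64$ together contradict $T<\infty$.

We first construct a heavy-ball cycle on roots of unity, following [17]. The numbers $(4M-2)\sin^2(\pi/k)$, $k\ge2$, start above $a$ by (18) and tend to zero. Consecutive ones differ by a factor of at most $9/4$. So one of them, say $A$, lies in $[a/16,a/4]$. For the corresponding $k$, put

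$$\omega=2\pi/k,\qquad B=A-\alpha\mu\in[3,a/4],\qquad L'=L-\mu.$$

Identify $\mathbb R^2$ with $\mathbb C$, and let $x_j=e^{\mathrm ij\omega}$ and $d_j=(B-\mathrm i\sin\omega)x_j/\alpha$.

By the interpolation theorem of [21], there is a convex $L'$-smooth $F_0$ with $F_0(x_j)=0$ and $\nabla F_0(x_j)=d_j$, provided that

$$\langle d_j,x_l-x_j\rangle+\frac{\|d_l-d_j\|^2}{2L'}\le0\qquad\text{for all }j,l.$$

With $\varphi=(l-j)\omega$, the left side multiplied by $\alpha$ equals

$$\Big(-B+\frac{B^2+\sin^2\omega}{\alpha L'}\Big)(1-\cos\varphi)-\sin\omega\sin\varphi.$$

Here $|\sin\omega\sin\varphi|\le\sin\omega\cot(\omega/2)(1-\cos\varphi)\le2(1-\cos\varphi)$. Since $\alpha L'\ge63a/64\ge63$,

$$B-\frac{B^2+1}{\alpha L'}\ge\frac{47B-1}{63}\ge2.$$

So $F_0$ exists.

The function $F=F_0+\frac\mu2\|\cdot\|^2$ is $L$-smooth and $\mu$-strongly convex. As $\theta A=(1+\beta)(1-\cos\omega)$, it satisfies

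$$x_{j+1}-x_j=\beta(x_j-x_{j-1})-\alpha\theta\nabla F(x_j).\tag{19}$$

Now run (4) on the lift (3) of $F$, which lies in $\mathcal F_\nu$ for all $S\ge1/\nu$. The variable $y_t=S^{-1/2}\sum_sw_t^s$ obeys

$$y_{t+1}=y_t-\frac\alpha S\sum_s\nabla F(y_{t-\tau_t^s}),$$

where $y_t=y_{-1}$ for $t<0$. Since $\beta>0$ and $\nabla F$ is onto, we can choose $y_0=x_0$ and $y_{-1}$ with

$$x_0-\alpha\big(\theta\nabla F(x_0)+\beta\nabla F(y_{-1})\big)=x_1.$$

The value of $\Delta$ does not depend on $S$.

Let $S\to\infty$. By the law of large numbers and induction on $t$, each $y_t$ converges in probability to the solution of

$$\bar y_{t+1}=\bar y_t-\alpha\sum_lq_l\nabla F(\bar y_{t-l})$$

with the same start. This solution begins with $x_0,x_1$ and obeys the recursion (19) from $t=1$ on. Hence $\bar y_t=x_t$.

Fatou's lemma now gives $F(x_t)-\min F\le Ke^{-t/T'}\Delta$ for all $t$. This is impossible, because $(x_t)$ is periodic and nonconstant and $F$ has a unique minimizer. ∎

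### F. Proof of Theorem 2

*No staleness.* This is the geometric case $M=1$, so Theorem 7 gives the lower bound. For $\alpha=1/L$ and any minimizer $w_*$, gradient descent satisfies the standard inequality

$$f(w_{t+1})-f_*\le\tfrac L2\big(\|w_t-w_*\|^2-\|w_{t+1}-w_*\|^2\big).$$

Take $w_*$ nearest to $w_t$ and apply (1). The squared distance to $W_*$ then shrinks by a factor of at least $1+1/\kappa$ per step, so $T=O(\kappa)$.

*Geometric staleness.* On $\mathcal F_\nu$, combine the case $M=1$ with Part 2 of Theorem 7.

On $\mathcal Q_\nu$, Theorems 4 and 7 show that the best decay time for a given $M$ is $\Theta(M+\kappa/M+\kappa\sqrt{\nu M})$. We have

$$M+\frac\kappa M\ge2\sqrt\kappa,\qquad\max\Big\{\frac\kappa M,\ \kappa\sqrt{\nu M}\Big\}\ge\Big(\frac\kappa M\Big)^{1/3}\big(\kappa\sqrt{\nu M}\big)^{2/3}=\kappa\nu^{1/3}.$$

The choice $M=\lceil\min\{\sqrt\kappa,\nu^{-1/3}\}\rceil$ attains $O(\sqrt\kappa+\kappa\nu^{1/3})$.

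*Any distribution.* Theorem 6 gives the lower bound on both classes. The upper bound on both is (7) with $M+1=8\lceil\min\{\sqrt\kappa,\nu^{-1/2}\}\rceil$. ∎
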